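\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools, amsthm, amssymb, bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title[Counting Points in $L_2$ Marcinkiewicz--Zygmund Inequalities]{One Determinant and Two Cuts: Counting Points in $L_2$~Marcinkiewicz--Zygmund Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
    Bartel showed that a weighted $L_2$ Marcinkiewicz--Zygmund inequality with distortion $0<\varepsilon<1$ on an $m$-dimensional complex function space requires, in the worst case,
    \begin{equation*}
        \Theta\Big(\min\Big\{m^2,\frac{m}{\varepsilon^2}\Big\}\Big)
    \end{equation*}
    points, and exactly $m^2$ points if $\varepsilon=0$.
    We give a short, self-contained proof of this theorem with all its explicit constants.
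    The lower bound for $\varepsilon>0$ follows by counting the edges in two cuts of the complete graph.
    The upper bound $5m/\varepsilon^2$, previously taken from the Batson--Spielman--Srivastava sparsification method, follows from a single determinant that grows by a fixed factor with each added point.
\end{abstract}

\subjclass[2020]{Primary 41A17; Secondary 15A15, 05C50}
\keywords{Marcinkiewicz--Zygmund inequality, sampling complexity, spectral sparsification, determinant, complete graph}

\maketitle

\section{Introduction}

A Marcinkiewicz--Zygmund inequality allows one to replace an integral norm by a finite weighted sum, uniformly over a space of functions.
Such inequalities go back to \cite{MZ37} and guarantee the stability of least-squares approximation, see e.g., \cite{BSU23,CDKU26}.

Throughout, $(\Omega,\nu)$ is a measure space and $\mathcal F$ is an $m$-dimensional complex space of everywhere defined functions on which $\|\cdot\|_{L_2}$ is a norm.
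For $0\le\varepsilon<1$, we look for points $x_1,\dots,x_n\in\Omega$ and weights $w_1,\dots,w_n>0$ with
\begin{equation}
    (1-\varepsilon)\|f\|_{L_2}^{2}
    \le \sum_{i=1}^{n} w_i |f(x_i)|^2
    \le (1+\varepsilon)\|f\|_{L_2}^{2}
    \quad\text{for all }f\in \mathcal F .
    \tag{MZ}\label{eq:mz}
\end{equation}
Equal points can always be merged.
As in \cite{Bartel26}, let $\mathcal N(m,\varepsilon)$ be the supremum, over all such $(\Omega,\nu)$ and $\mathcal F$, of the least $n$ for which \eqref{eq:mz} can be achieved.

Upper bounds have two sources.
The order $m/\varepsilon^2$ is due to Batson, Spielman, and Srivastava \cite{BSS12}; versions for complex frames and for general measure spaces are in \cite{BSU23,CDKU26}.
Other proofs of this order use regret minimization \cite{ALO15} or partial colorings \cite{RR20,LWZ25,RR26,Vaughn26}.
The bound $m^2$, valid even for $\varepsilon=0$, is found in \cite{BKPSU25,ST25}.
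Bartel supplied matching lower bounds and arrived at the following result.

\begin{theorem}[{\cite[Theorem~1.1]{Bartel26}}]\label{maintheorem}
    Let $m\ge 2$.
    Then $\mathcal N(m,0)=m^2$, and for $0<\varepsilon<1$,
    \begin{equation}\label{eq:main}
        \max\Big\{m,\frac{m(m+1)(1-\varepsilon^2)}{2(1+m\varepsilon^2)} \Big\}
        \le \mathcal N(m,\varepsilon)
        \le \min\Big\{m^2,\frac{5m}{\varepsilon^2}\Big\} .
    \end{equation}
    In particular,
    \begin{equation}\label{eq:theta}
        \frac 15 \min\Big\{m^2,\frac{m}{\varepsilon^2}\Big\}
        \le \mathcal N(m,\varepsilon)
        \le 5 \min\Big\{m^2,\frac{m}{\varepsilon^2}\Big\}.
    \end{equation}
\end{theorem}

In \cite{Bartel26}, the consequence \eqref{eq:theta} is stated with $1/8$ in place of $1/5$.
We prove the whole theorem, including both upper bounds, from linear algebra and two textbook facts on convex sets.
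The simplification comes from two arguments.

For the lower bound we keep Bartel's function space on the edges of the complete graph.
The proof in \cite{Bartel26} passes through a trace-variance inequality for tight frames, the spectrum of a line graph, and the Kantorovich inequality.
We instead exhibit two cut functions whose product vanishes at every sample point.
By \eqref{eq:mz} they must be almost orthogonal, and counting their edges gives exactly the bound in \eqref{eq:main}.
The closest earlier arguments are the mixing lemma and the asymptotic degree bound in \cite[Lemma~4.1 and Proposition~4.2]{BSS12}.
Our proof can be read as that mixing lemma, with exact norms, for a vertex and its non-neighbors.

For the upper bound $5m/\varepsilon^2$ we keep the plan of \cite{BSS12}: add one rank-one matrix at a time, find it by averaging, and hold the spectrum between two moving barriers.
The proof there controls two traces of resolvents.
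It needs the Sherman--Morrison formula, a shift lemma for each barrier, an estimate of the resulting averages, and six tuned parameters.
We use one parameter and one potential, the product of the distances of all eigenvalues to both barriers.
Moving the barriers to the position that maximizes this product yields precisely the identity needed for averaging, so the shifts require no estimate.
The price is the constant $5$, where \cite{BSS12} reaches $4$ asymptotically; Theorem~\ref{maintheorem} asks only for $5$.

The ingredients of this second argument have precedents.
Increasing a determinant by rank-one steps is classical in optimal design \cite{Wynn70}, and barriers that adapt to the current matrix are implicit in \cite{ALO15}.
Determinant potentials also occur in the probabilistic arguments of \cite[Section~7]{RR26} and \cite{BK26}.
To our knowledge, the combination in Lemma~\ref{growth} is new.

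Section~\ref{sec:matrix} translates \eqref{eq:mz} into matrices and settles $\varepsilon=0$ by known arguments.
Section~\ref{sec:det} contains the determinant argument.
Section~\ref{sec:graph} proves the lower bound and assembles Theorem~\ref{maintheorem}.

\subsection*{Notation}
We write $\bm I$ for the $m\times m$ identity matrix and $\|\cdot\|$ for the spectral norm.

\section{Matrix formulation and the exact endpoint}\label{sec:matrix}

\subsection{The discrete Gram matrix}

Fix an orthonormal basis $\eta_1,\dots,\eta_m$ of $\mathcal F$ and put $\bm\eta(x)=[\eta_1(x),\dots,\eta_m(x)]^\ast\in\mathbb C^m$.
Orthonormality says that
\begin{equation}\label{eq:isotropy}
    \int_\Omega\bm\eta(x)\bm\eta(x)^\ast\,\mathrm d\nu(x)=\bm I .
\end{equation}
The elements of $\mathcal F$ are the functions $x\mapsto\bm\eta(x)^\ast\bm c$ with $\bm c\in\mathbb C^m$, and their norm is $\|\bm c\|_2$.
Hence \eqref{eq:mz} holds if and only if
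\begin{equation}\label{eq:M}
    \|\bm M-\bm I\|\le\varepsilon,
    \quad\text{where}\quad
    \bm M=\sum_{i=1}^n w_i\bm\eta(x_i)\bm\eta(x_i)^\ast .
\end{equation}
In that case $\bm M$ is invertible, so $n\ge m$.
Evaluating $\bm M-\bm I$ on two coefficient vectors also gives
\begin{equation}\label{eq:bilinear}
    \Big|\langle f,g\rangle_{L_2}-\sum_{i=1}^n w_if(x_i)\overline{g(x_i)}\Big|
    \le\varepsilon\|f\|_{L_2}\|g\|_{L_2}
    \quad\text{for all }f,g\in\mathcal F .
\end{equation}

\subsection{Exact discretization}

Both halves of the next result reflect that the Hermitian $m\times m$ matrices have real dimension $m^2$.
The upper bound is the standard proof of the Richter--Tchakaloff theorem, cf.~\cite{BT06}.
The lower bound is the argument of \cite[Theorem~2.6]{Bartel26}.

\begin{theorem}\label{endpoint}
    For every $m\ge1$ we have $\mathcal N(m,0)=m^2$.
\end{theorem}

\begin{proof}
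    Put $\bm P(x)=\bm\eta(x)\bm\eta(x)^\ast$.
    Let $W$ be a real space of Hermitian matrices, of least dimension, that contains $\bm P(x)$ for almost every $x$.
    Then $\bm I\in W$ by \eqref{eq:isotropy}.
    Let $C$ be the convex cone generated by those $\bm P(x)$ that lie in $W$.
    If $\bm I\notin C$, finite-dimensional separation gives a nonzero linear functional $\ell$ on $W$ with $\ell\ge0$ on $C$ and $\ell(\bm I)\le0$.
    By \eqref{eq:isotropy}, $\ell(\bm P(x))=0$ almost everywhere, which contradicts the minimality of $W$.
    Thus $\bm I\in C$.
    By Carath\'eodory's theorem, each element of $C$ is a positive combination of at most $\dim W\le m^2$ generators.
    This gives \eqref{eq:M} with $\varepsilon=0$ and $n\le m^2$.

    Conversely, the matrices $\bm v\bm v^\ast$ span the Hermitian matrices, so we can select a basis $\bm v_i\bm v_i^\ast$, $i=1,\dots,m^2$.
    The vectors $\bm v_i$ then span $\mathbb C^m$.
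    Hence the functions $i\mapsto\bm v_i^\ast\bm a$, $\bm a\in\mathbb C^m$, form an $m$-dimensional space on $\{1,\dots,m^2\}$ with the counting measure.
    If unused points get weight zero, \eqref{eq:mz} with $\varepsilon=0$ reads $\sum_i(w_i-1)\bm v_i\bm v_i^\ast=\bm 0$.
    So every $w_i$ equals one, and all $m^2$ points are used.
\end{proof}

\section{Determinant-based construction}\label{sec:det}

\subsection{A growing determinant}

Fix $0<\tau<1$.
For a Hermitian matrix $\bm M$ with eigenvalues $\lambda_1,\dots,\lambda_m$ and for $s\in\mathbb R$, define
\begin{equation*}
    \bm U=(1+\tau s)\bm I-(\bm M-s\bm I)
    \quad\text{and}\quad
    \bm L=(1+\tau s)\bm I+(\bm M-s\bm I).
\end{equation*}
We call $(\bm M,s)$ \emph{admissible} if both matrices are positive definite, that is, if
\begin{equation}\label{eq:admissible}
    \|\bm M-s\bm I\|<1+\tau s .
\end{equation}
The spectrum then lies in a window with center $s$ and radius $1+\tau s$, and
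\begin{equation}\label{eq:D}
    D(\bm M,s)\coloneqq\det\bm U\det\bm L
    =\prod_{k=1}^m\big((1+\tau s)^2-(\lambda_k-s)^2\big)
    \le(1+\tau s)^{2m}.
\end{equation}
A large value of $D$ therefore forces $s$ to be large, and then the ratio of radius to center is close to $\tau$.
So it suffices to make $D$ grow.

We use the following standard fact.
If $\bm B$ is positive definite, $t\in\mathbb R$, and $1+t\bm v^\ast\bm B^{-1}\bm v>0$, then $\bm B+t\bm v\bm v^\ast$ is positive definite and
\begin{equation}\label{eq:rankone}
    \det(\bm B+t\bm v\bm v^\ast)=(1+t\bm v^\ast\bm B^{-1}\bm v)\det\bm B .
\end{equation}
Multiplying by $\bm B^{-1/2}$ on both sides reduces this to the evident case $\bm B=\bm I$.

\begin{lemma}\label{growth}
    For every admissible pair $(\bm M,s_0)$ there are $x\in\Omega$, $w>0$, and $s\in\mathbb R$ such that $(\bm M+w\bm\eta(x)\bm\eta(x)^\ast,s)$ is admissible and
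    \begin{equation*}
        D\big(\bm M+w\bm\eta(x)\bm\eta(x)^\ast,s\big)\ge\frac{D(\bm M,s_0)}{1-\tau^2}.
    \end{equation*}
\end{lemma}

\begin{proof}
    The pair $(\bm M,s)$ is admissible exactly for
    \begin{equation*}
        \frac{\lambda_{\max}(\bm M)-1}{1+\tau}<s<\frac{\lambda_{\min}(\bm M)+1}{1-\tau}.
    \end{equation*}
    The polynomial $D(\bm M,\cdot)$ is positive on this interval and zero at its ends.
    Choose $s$ to maximize it on the interval.
    Then $D(\bm M,s)\ge D(\bm M,s_0)$ and
    \begin{equation*}
        0=\frac{\partial}{\partial s}\log D(\bm M,s)
        =(1+\tau)\trace\bm U^{-1}-(1-\tau)\trace\bm L^{-1}.
    \end{equation*}
    By \eqref{eq:isotropy}, the two traces are the integrals of
    \begin{equation*}
        p(x)=\bm\eta(x)^\ast\bm U^{-1}\bm\eta(x)
        \quad\text{and}\quad
        q(x)=\bm\eta(x)^\ast\bm L^{-1}\bm\eta(x).
    \end{equation*}
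    Thus the nonnegative functions $(1+\tau)p$ and $(1-\tau)q$ have the same positive integral.
    Since they have the same zeros, some $x$ satisfies $0<(1+\tau)p(x)\le(1-\tau)q(x)$.
    For $w=\tau/((1+\tau)p(x))$ we obtain
    \begin{equation*}
        1-wp(x)=\frac1{1+\tau}
        \quad\text{and}\quad
        1+wq(x)\ge\frac1{1-\tau}.
    \end{equation*}
    Adding $w\bm\eta(x)\bm\eta(x)^\ast$ to $\bm M$ subtracts this matrix from $\bm U$ and adds it to $\bm L$.
    By \eqref{eq:rankone}, both stay positive definite, and their determinants are multiplied by the two numbers just displayed.
\end{proof}

\subsection{Consequence for MZ inequalities}

\begin{theorem}\label{upper}
    Let $m\ge1$ and $0<\varepsilon<1$.
    Every $m$-dimensional space $\mathcal F$ satisfies \eqref{eq:mz} with at most $5m/\varepsilon^2$ points.
\end{theorem}

\begin{proof}
    Put $\tau=2\varepsilon/3$ and $n=\lceil5m/\varepsilon^2\rceil-m\le5m/\varepsilon^2$.
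    Start from $\bm M=\bm 0$ and $s=\tau/(1-\tau^2)$.
    Here $\bm U=\bm I/(1-\tau)$ and $\bm L=\bm I/(1+\tau)$, so the pair is admissible and $D=(1-\tau^2)^{-m}$.
    After $n$ applications of Lemma~\ref{growth} we have an admissible pair $(\bm M,s)$ with $\bm M=\sum_{i=1}^nw_i\bm\eta(x_i)\bm\eta(x_i)^\ast$.
    By \eqref{eq:D},
    \begin{equation*}
        (1+\tau s)^{2m}
        \ge(1-\tau^2)^{-(n+m)}
        \ge\mathrm e^{\tau^2(n+m)}
        \ge\mathrm e^{20m/9}
        >3^{2m},
    \end{equation*}
    where the last step uses $20/9>2.2>\log9$.
    As $1+\tau s$ is positive, this means $\tau s>2$.
    Now \eqref{eq:admissible} gives
    \begin{equation*}
        \|\bm M-s\bm I\|<1+\tau s<\tfrac32\tau s=\varepsilon s ,
    \end{equation*}
    so the points $x_i$ with the weights $w_i/s$ satisfy \eqref{eq:M}.
\end{proof}

\section{Graph-based construction}\label{sec:graph}

Let $\Omega=\{(j,k):0\le j<k\le m\}$ be the edge set of the complete graph on $\{0,\dots,m\}$, with the counting measure.
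Following \cite{Bartel26}, consider
\begin{equation*}
    \mathcal F_{\mathcal K}=\big\{(j,k)\mapsto a_j-a_k:\ \bm a\in\mathbb C^{m+1}\big\}.
\end{equation*}
Only constant vectors give the zero function, so $\dim\mathcal F_{\mathcal K}=m$.
The indicator vector of a vertex set $S$ gives the \emph{cut function} $f_S\in\mathcal F_{\mathcal K}$.
It equals $\pm1$ on the $|S|(m+1-|S|)$ edges leaving $S$ and vanishes on all others.

\begin{theorem}\label{lower}
    Let $0\le\varepsilon<1$.
    If $n$ distinct edges with positive weights satisfy \eqref{eq:mz} on $\mathcal F_{\mathcal K}$, then
    \begin{equation*}
        n\ge\frac{m(m+1)(1-\varepsilon^2)}{2(1+m\varepsilon^2)}.
    \end{equation*}
\end{theorem}

\begin{proof}
    Some vertex $v$ lies on $d\le2n/(m+1)$ sampled edges.
    Let $S$ consist of the $m-d$ other vertices whose edge to $v$ is not sampled.
    The product $f_{\{v\}}f_S$ equals $-1$ on these $m-d$ edges and is zero elsewhere.
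    In particular, it vanishes at every sample point.
    Since $\|f_{\{v\}}\|_{L_2}^2=m$ and $\|f_S\|_{L_2}^2=(m-d)(d+1)$, inequality \eqref{eq:bilinear} becomes
    \begin{equation*}
        (m-d)^2\le\varepsilon^2m(m-d)(d+1).
    \end{equation*}
    Hence $m-d\le\varepsilon^2m(d+1)$, which also holds if $d=m$.
    Rearranging gives
    \begin{equation*}
        \frac{m(1-\varepsilon^2)}{1+m\varepsilon^2}\le d\le\frac{2n}{m+1}.
        \qedhere
    \end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{maintheorem}]
    Theorem~\ref{endpoint} gives $\mathcal N(m,\varepsilon)\le\mathcal N(m,0)=m^2$.
    The other bounds in \eqref{eq:main} are Theorem~\ref{upper}, Theorem~\ref{lower}, and the bound $n\ge m$ noted after \eqref{eq:M}.
    The upper bound in \eqref{eq:theta} is then immediate.
    With $n=\mathcal N(m,\varepsilon)$, the two lower bounds in \eqref{eq:main} give
    \begin{equation*}
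        m^2=m^2(1-\varepsilon^2)+m^2\varepsilon^2
        \le2n(1+m\varepsilon^2)+nm\varepsilon^2
        \le5n\max\{1,m\varepsilon^2\},
    \end{equation*}
    which is the lower bound in \eqref{eq:theta}.
\end{proof}

\end{document}
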